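# Spectral Kruskal–Katona Inequalities for Complexon Shift Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simplicial complex carries one vertex shift operator in each dimension. Along a convergent sequence of complexes, these operators tend to the complexon shift operators (CSOs) $T^{(1)},T^{(2)},\dots$ of the limit. We ask how the operators of different dimensions constrain one another. We determine exactly when one polynomial filter with nonnegative coefficients is dominated, up to a constant, by another on all complexes. The criterion can be checked in polynomial time. In particular, the kernel of $(T^{(e)})^d$ is at most that of $(T^{(d)})^e$ whenever $d<e$. It follows that the possible sequences $\|T^{(d)}\|^{1/d}$ are exactly the nonincreasing sequences in $[0,1]$. For finite complexes we prove a sharp spectral version of Lovász's form of the Kruskal–Katona theorem, with all cases of equality. Near equality forces a nearly complete subcomplex, with an optimal linear error, for every pair of dimensions except $(1,2)$, where this conclusion is false.

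## I. Introduction

Graphon signal processing replaces the adjacency matrices of large graphs by an integral operator, which allows filters to be transferred between graphs [1]. For simplicial complexes, the corresponding limit objects are the complexons of Roddenberry and Segarra [2]. Zhang, Jian, Ji, Tay and Wen [3] attach to a complexon one shift operator $T^{(d)}$ for each dimension $d$, and prove that its eigenvalues are continuous under convergence. Its finite counterpart is the raised adjacency matrix, which counts the $d$-simplices through each pair of vertices. For clique complexes this is, up to scale, a motif adjacency matrix [4].

The results of [3] treat each dimension separately. However, all the CSOs act on the same vertex signals, and they come from one family of simplices that is closed under taking subsets. This raises a question: *what does the shift in one dimension determine about the shifts in the others?* Two lines of work are close to it.

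The first is the Kruskal–Katona theorem, which compares the numbers of simplices of different dimensions. We use Lovász's form [5]. Keevash [6] proved its stability, and Chao and Yu [7] gave an entropy proof. The spectral radius of the adjacency *tensor* of a hypergraph has been bounded by its number of edges [8] and by the cliques of its shadow [9]. Bartmann and Keller [10] showed that the largest eigenvalue of the Hodge Laplacian does not increase with the dimension. These results do not compare raised adjacency matrices, whose spectra behave differently from face numbers. For instance, $s$ triangles on a common edge give a triangle-count matrix of spectral radius at least $s$, while a complete complex with $s$ triangles gives only $O(s^{2/3})$.

The second is homomorphism domination, since a product of CSOs counts chains of simplices. Kopparty and Rossman [11] decide domination by a linear program when the dominating graph is chordal and the dominated graph is series-parallel. The latter condition excludes simplices of dimension three or more. Abo Khamis, Kolaitis, Ngo and Suciu [12] give an exponential-time algorithm over relational structures when the dominating pattern is chordal with a simple junction tree, a class that contains chains. For chains in simplicial complexes, we obtain an explicit criterion in all dimensions. Its proof uses the entropy method of [11] and test structures of the kind used in [11], [12].

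The contributions of this paper are the following.

- We classify domination between polynomial filters in the CSOs with nonnegative coefficients (Theorem 1).
- We find the exact joint range of the norms of the CSOs (Theorem 2).
- We prove a spectral Kruskal–Katona theorem for finite complexes, with its equality cases (Theorem 3).
- We determine the pairs of dimensions for which the norm inequality is stable, and find the optimal rate (Theorem 4).

## II. Preliminaries

This section fixes notation and recalls the counting result that we need.

### A. Simplicial Complex and Raised Adjacency

Let $F$ be a simplicial complex on a set $V$ of $n$ vertices. A $d$-simplex has $d+1$ vertices. For $d\ge1$ and $u\ne w$, let $M_d(u,w)$ be the number of ordered $(d-1)$-tuples that complete $\{u,w\}$ to a $d$-simplex, and put $M_d(u,u)=0$. Thus $M_1$ is the adjacency matrix of the 1-skeleton. The raised adjacency matrix of [3] is
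$$\mathbf N^{(d)}=\frac{M_d}{(d-1)!\,n^{d-1}}.$$
We write $\rho$ for the spectral radius, and $(x)_d=x(x-1)\cdots(x-d+1)$. The complete complex on $x+1$ vertices has $\rho(M_d)=(x)_d$. Inequalities between vectors are entrywise.

### B. Complexon and Its Shift Operators

A $D$-dimensional complexon $W$ consists of symmetric measurable functions $W^{(d)}:[0,1]^{d+1}\to[0,1]$ for $1\le d\le D$. Its CSO $T^{(d)}$ is the integral operator on $L^2([0,1])$ with kernel
$$\overline W^{(d)}(x,y)=\int_{[0,1]^{d-1}}W^{(d)}(x,y,z)\,dz .$$
We denote its eigenvalues, with multiplicity, by $\lambda_i^{(d)}$.

A complex $F$ induces a complexon $W_F$: assign an interval of length $1/n$ to each vertex and take the indicator functions of the ordered simplices. The kernel of its CSO equals $M_d(u,w)/n^{d-1}$ on the cell of $(u,w)$, so
$$\|T^{(d)}\|=\rho(M_d)/n^d.$$
This kernel is $(d-1)!\,\mathbf N^{(d)}$. The factorial, which matters only for $d\ge3$, is omitted in [3, Proposition 1].

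**Definition 1.** A complexon $W$ is a *limit complexon* if there are finite complexes $F_j$ such that, for every $d\le D$,
$$\sup_{X_0,\dots,X_d}\Big|\int_{X_0\times\dots\times X_d}\big(W^{(d)}_{F_j}-W^{(d)}\big)\Big|\to0 .$$
The supremum is over measurable subsets of $[0,1]$.

Every induced complexon is a limit complexon. Some restriction of this kind is necessary, because the components of an arbitrary complexon are unrelated.

Taking $X_2=\dots=X_d=[0,1]$ shows that the kernels of the CSOs converge in cut norm. A symmetric kernel $U$ with $|U|\le1$ has operator norm at most $(4\|U\|_\square)^{1/4}$ [13, Lemma 8.12]. Hence the CSOs of $W_{F_j}$ converge to those of $W$ in operator norm.

### C. The Kruskal–Katona Theorem

Lovász's theorem [5] states that if a family of $(j+1)$-sets has $\binom z{j+1}$ members, with $z\ge j+1$ real, then its members have at least $\binom zj$ distinct $j$-subsets. We use it as follows. Put $R_j(t)=(t+1)\cdots(t+j)$, with $R_0=1$.

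**Lemma 1.** Let $\sigma\in F$. Let $n_j$ be the number of ordered $j$-tuples of distinct vertices outside $\sigma$ whose union with $\sigma$ belongs to $F$. If $n_j>0$ and $t=n_{j+1}/n_j$, then $n_j\ge R_j(t)\ge t^j$.

*Proof.* The cases $j=0$ and $t=0$ are immediate. Otherwise write $n_{j+1}=(z)_{j+1}$ with $z\ge j+1$. Then $n_j\ge(z)_j$, so $t\le z-j$ and $R_j(t)\le(z)_j\le n_j$. ∎

## III. Domination Between Filters

In this section, we compare filters that combine shifts of several dimensions.

For operators on $L^2([0,1])$, write $A\preceq B$ if $AX\le BX$ almost everywhere for every signal $X\ge0$. For integral operators, this means that the kernel of $A$ is at most the kernel of $B$ almost everywhere.

A *word* is a nonempty sequence $\omega=(b_1,\dots,b_l)$ of positive integers. Put
$$T^\omega=T^{(b_1)}\cdots T^{(b_l)},\qquad |\omega|=b_1+\dots+b_l,\qquad c(\omega)=\max\{|\omega|,2\}.$$
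We call $c(\omega)$ the *cost* of $\omega$, and identify an integer with a one-letter word. The dimension $D$ is always taken at least as large as every letter in use.

**Definition 2.** A word $(b_1,\dots,b_l)$ *fits* an integer $a$ in either of the following cases:

1. $l=1$ and $b_1\le a$;
2. $l\ge2$, the letters $b_1,b_l$ are at most $a-1$, and all other letters are at most $a-2$.

Let $\alpha=(a_1,\dots,a_k)$ be a word and $\mathcal B$ a finite set of words. An *$\alpha$-cut of $\mathcal B$* is a tuple of words $(\omega_1,\dots,\omega_k)$ such that each $\omega_i$ fits $a_i$ and the concatenation $\omega_1\cdots\omega_k$ lies in $\mathcal B$.

**Theorem 1 (Domination criterion).** The following are equivalent.

1. There is a constant $C$ such that $T^\alpha\preceq C\sum_{\beta\in\mathcal B}T^\beta$ for every limit complexon.
2. There is a random $\alpha$-cut of $\mathcal B$ with $\mathbb E\,c(\omega_i)\le c(a_i)$ for every $i$.

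When 2) holds, every limit complexon satisfies
$$T^\alpha\preceq\mathbb E\,T^{\omega_1\cdots\omega_k}.\tag{1}$$
When 2) fails, 1) fails already for clique complexes of graphs. Condition 2) can be decided in polynomial time.

*Proof.* See Appendix A. ∎

Let $P$ and $Q$ be noncommutative polynomials in the CSOs with nonnegative coefficients and no constant terms. Then $P\preceq CQ$ holds with a universal constant exactly when every monomial of $P$ satisfies 2), with $\mathcal B$ the set of monomials of $Q$. For two words, (1) shows that if any constant works, then $C=1$ works.

**Corollary 1.** Let $d,e,p,q$ be positive integers. Then $(T^{(e)})^p\preceq(T^{(d)})^q$ holds for every limit complexon if and only if $p\le q$ and $qd\le pe$. In particular,
$$(T^{(e)})^d\preceq(T^{(d)})^e\qquad(d<e).\tag{2}$$

*Proof.* See Appendix B. ∎

When $d$ divides $e$, inequality (2) is elementary, because an $e$-simplex contains a spanning chain of $e/d$ simplices of dimension $d$. In all other cases the cut in Theorem 1 has to be random.

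## IV. Spectral Inequalities

We now turn to eigenvalues, first for complexons and then for finite complexes. Put
$$r_d=\|T^{(d)}\|^{1/d}.$$
The kernel of $T^{(d)}$ is nonnegative, so $r_d^d$ is its largest eigenvalue.

**Theorem 2 (Joint range of the norms).** A sequence $(r_1,\dots,r_D)$ arises from a limit complexon if and only if
$$1\ge r_1\ge r_2\ge\dots\ge r_D\ge0 .$$
Moreover, if $d<e$ and $p,q\ge2$ are integers with $pe=qd$, then every limit complexon satisfies
$$\sum_i\big(\lambda_i^{(e)}\big)^p\le\sum_i\big(\lambda_i^{(d)}\big)^q.\tag{3}$$

*Proof.* See Appendix B. ∎

For a finite complex, Theorem 2 loses terms of lower order. The next result recovers them. If $d\le\dim F$, then $\rho(M_d)\ge d!$, so there is a unique real $x_d\ge d$ with
$$\rho(M_d)=(x_d)_d .$$

**Theorem 3 (Spectral Kruskal–Katona theorem).** Let $F$ be a finite simplicial complex.

1. If $x\ge d$ is real and a vector $y\ge0$ satisfies $M_dy\le(x)_d\,y$, then
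$$M_{d+1}y\le(x-d)M_dy\le(x)_{d+1}\,y .$$
2. We have $x_1\ge x_2\ge\dots\ge x_{\dim F}$.
3. For $d<e\le\dim F$, equality $x_e=x_d$ holds if and only if $x_d$ is an integer and some set of $x_d+1$ vertices has all its $(e+1)$-subsets in $F$.

*Proof.* See Appendix C. ∎

For constant $y$, part 1) is Lovász's theorem applied to the links of the vertices. Theorem 3 shows that the same bound holds for arbitrary vertex weights.

Our last result describes the complexes that nearly attain equality. Here $r_d$ refers to the induced complexon, so $nr_d=\rho(M_d)^{1/d}$. No density assumption is made.

**Theorem 4 (Stability).** Let $1\le d<e$ and $e\ge3$. There is a constant $C_e$ with the following property. Suppose that a finite complex satisfies $r_d>0$ and $r_e\ge(1-\varepsilon)r_d$, where $0\le\varepsilon\le1$. Put $r=nr_d$. Then some $S\subseteq V$ satisfies
$$\big||S|-r\big|\le C_e\,\varepsilon\, r,$$
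and all but at most $C_e\,\varepsilon\, r^{e+1}$ tuples in $S^{e+1}$ are ordered $e$-simplices.

*Proof.* See Appendix D. ∎

## V. Examples

### A. Filter Inequalities

The words $(2)$ and $(2,2)$ both fit $3$, and their mean cost is $3$. Hence
$$T^{(3)}\preceq\tfrac12\big(T^{(2)}+(T^{(2)})^2\big).$$
Cutting $(3,2,3)$ after its first or second letter, with equal probability, gives
$$(T^{(4)})^2\preceq T^{(3)}T^{(2)}T^{(3)}.$$

The order of the factors matters. We have $(T^{(2)})^2\preceq T^{(1)}T^{(1)}T^{(2)}$. But no universal constant gives $(T^{(2)})^2\preceq C\,T^{(1)}T^{(2)}T^{(1)}$, since neither $(1,2)$ nor $(2,1)$ fits $2$.

### B. Sharpness of the Stability Theorem

The linear rate in Theorem 4 is optimal. Fix $0<\varepsilon<1$, take the complete $(e-1)$-skeleton on $n$ vertices, and add each $e$-simplex independently with probability $1-\varepsilon$. With high probability, $r_d=1-o(1)$ and $r_e\ge(1-\varepsilon)^{1/e}-o(1)$, so the hypothesis holds. By Chernoff's inequality and a union bound, every set of at least $n/2$ vertices misses a fraction at least $\varepsilon-o(1)$ of its possible $e$-simplices.

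The pair $(d,e)=(1,2)$ must be excluded. Join a clique on $k$ vertices to an independent set of $k^3$ vertices, and take the clique complex. Then
$$k^2\le\rho(M_1)\le k^2+k,\qquad \rho(M_2)\ge(k-1)k^3 .$$
Thus $r_2/r_1\to1$ and $r\sim k^2$. However, any $O(k^2)$ vertices span only $O(k^4)=o(r^3)$ triangles.

## VI. Conclusion

The shift operators of a simplicial complex obey Kruskal–Katona inequalities for their kernels, their norms and their spectral moments. We classified domination between nonnegative polynomial filters, found the joint range of the norms, and proved a sharp finite inequality with equality and stability statements. We leave open whether (3), with absolute values, extends to all real $p\ge2$, and how to describe the near-extremal complexes for the pair $(1,2)$.

## Appendix A: Proof of Theorem 1

The *chain* of a word $\omega=(b_1,\dots,b_l)$ consists of $l$ blocks of points. Block $j$ has $b_j+1$ points, including two *joints* $y_{j-1},y_j$, and the blocks are otherwise disjoint. The $|\omega|-1$ points other than $y_0,y_l$ are called *free*. Observe that $\omega$ fits $a$ exactly when every block has at most $a-1$ free points.

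Fix a finite complex $F$. A *placement* from $u$ to $w$ maps the chain into $V$, with $y_0\mapsto u$ and $y_l\mapsto w$. It is *valid* if it maps each block injectively onto a simplex. Let $K_\omega(u,w)$ be the probability that a uniformly random placement is valid. This is the value of the kernel of $T^\omega$ on the cell of $(u,w)$.

**Lemma 2.** If $K_a(u,w)>0$, then there is $s\in(0,1]$ such that every word $\omega$ that fits $a$ satisfies
$$K_\omega(u,w)\ge s^{\,c(\omega)-c(a)}K_a(u,w).$$

*Proof.* Only $(1)$ fits $1$, and only $(1)$, $(2)$, $(1,1)$ fit $2$. In these cases $s=1$ works, since $F$ is closed under taking subsets.

Let $a\ge3$. Choose $(Z_1,\dots,Z_{a-1})$ uniformly among the tuples that complete $\{u,w\}$ to an $a$-simplex. With $H$ denoting entropy, put
$$h_j=H(Z_1,\dots,Z_j)-j\log n .$$
The variables are exchangeable, so the increments of $h_j$ are nonincreasing. They are also nonpositive. Define $s\le1$ by $\log s=(h_{a-1}-h_1)/(a-2)$. Then
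$$h_j\ge h_1+(j-1)\log s\quad(1\le j\le a-1),\qquad \log K_a(u,w)=h_1+(a-2)\log s .$$
It remains to prove that $\log K_\omega(u,w)\ge h_1+(c(\omega)-2)\log s$. For $\omega=(1)$ this reads $0\ge h_1$, which is true.

Otherwise, block $i$ has $j_i$ free points, with $1\le j_i\le a-1$. We build a random placement one block at a time, as in [11]. Place the free points of the first block according to the law of $(Z_1,\dots,Z_{j_1})$. In each later block one free point, a joint, has already been placed. Place the others according to the law of $(Z_2,\dots,Z_{j_i})$ given that $Z_1$ is the image of this joint, conditionally independently of the earlier choices.

By exchangeability and induction, the free points of block $i$ have the law of $(Z_1,\dots,Z_{j_i})$. The placement is therefore always valid. Entropy is at most the logarithm of the size of the support, so
$$\log K_\omega(u,w)\ge h_1+\sum_i(h_{j_i}-h_1)\ge h_1+\sum_i(j_i-1)\log s .$$
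Finally, $\sum_i(j_i-1)=|\omega|-2=c(\omega)-2$. ∎

**Sufficiency.** Suppose that 2) holds. Whenever $K_{a_i}(u,w)>0$, Lemma 2 gives $\log K_{a_i}(u,w)\le\mathbb E\log K_{\omega_i}(u,w)$. Summing over $i$ and applying Jensen's inequality, we obtain
$$\prod_{i=1}^kK_{a_i}(v_{i-1},v_i)\le\mathbb E\prod_{i=1}^kK_{\omega_i}(v_{i-1},v_i)$$
for all $v_0,\dots,v_k$. Averaging over $v_1,\dots,v_{k-1}$ proves (1) for induced complexons. The relation $\preceq$ is preserved under convergence in operator norm, so (1) holds for all limit complexons. This implies 1).

**Necessity.** Suppose that 2) fails. Then the convex hull of the vectors $(c(\omega_i)-c(a_i))_{i\le k}$, taken over all $\alpha$-cuts, misses the nonpositive orthant. By separation, there are $\xi_i\ge0$ and $\gamma>0$ such that every $\alpha$-cut satisfies
$$\sum_i\xi_i\big(c(\omega_i)-c(a_i)\big)\ge\gamma.\tag{4}$$
If there are no cuts, take $\xi_i=0$ and $\gamma=1$. After rescaling, we may assume that $\sum_i\xi_ia_i\le1/2$. Put $\Xi=\sum_i\xi_i(c(a_i)-2)\le1/2$.

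For large $N$, build a graph as follows. Start with $N$ isolated vertices and a path $z_0,\dots,z_k$, whose vertices we call *hubs*. For each $i$ with $a_i\ge2$, add $\lceil N^{\xi_i}\rceil$ disjoint *groups of type $i$*. Each group is a complete $(a_i-1)$-partite graph with parts of size $\lceil N^{1-\xi_i}\rceil$, and all its vertices are joined to $z_{i-1}$ and $z_i$.

Let $F$ be the clique complex of this graph. It has $\Theta(N)$ vertices, and $K_{a_i}(z_{i-1},z_i)=\Theta(N^{-\xi_i(c(a_i)-2)})$. Hence
$$K_\alpha(z_0,z_k)=\Omega\big(N^{-(k-1)-\Xi}\big).\tag{5}$$

Consider a valid placement of $\beta\in\mathcal B$ from $z_0$ to $z_k$. Its joints trace a walk, which must visit each of the cut vertices $z_1,\dots,z_{k-1}$. Placements that send at least $k$ free points to hubs have total probability $O(N^{-k})$.

In every other valid placement, exactly $k-1$ free points go to hubs. These points are joints, and their images are $z_1,\dots,z_{k-1}$ in order. They split $\beta$ into words $\omega_1,\dots,\omega_k$.

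If $\omega_i\ne(1)$, its free points avoid the hubs and are connected to one another through the blocks. They therefore lie in a single group. This group is adjacent to both $z_{i-1}$ and $z_i$, so it has type $i$. Its cliques have at most $a_i-1$ vertices, so $\omega_i$ fits $a_i$. The probability that $|\omega_i|-1$ random vertices lie in one group of type $i$ is $O(N^{-\xi_i(c(\omega_i)-2)})$. If $\omega_i=(1)$, then $\omega_i$ also fits $a_i$, and the same probability bound is trivial.

Thus $(\omega_1,\dots,\omega_k)$ is an $\alpha$-cut, and (4) gives
$$K_\beta(z_0,z_k)=O\big(N^{-k}+N^{-(k-1)-\Xi-\gamma}\big).$$
By (5), this is $o(K_\alpha(z_0,z_k))$. Hence 1) fails.

**Complexity.** Form an acyclic directed graph with nodes $(\beta,i,j)$. Draw an arc from $(\beta,i-1,j)$ to $(\beta,i,j')$ when $j<j'$ and the letters $j+1,\dots,j'$ of $\beta$ form a word that fits $a_i$. The $\alpha$-cuts are the paths from a node $(\beta,0,0)$ to $(\beta,k,\operatorname{length}\beta)$. A unit flow between these sets of nodes decomposes into such paths, and each $\mathbb E\,c(\omega_i)$ is linear in the flow. So 2) is a linear feasibility problem of polynomial size. ∎

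## Appendix B: Proofs of Corollary 1 and Theorem 2

Given $1\ge r_1\ge\dots\ge r_D\ge0$, let $W^{(j)}$ be the indicator function of $[0,r_j]^{j+1}$. This is the limit of the complexes whose $j$-simplices, for $1\le j\le D$, are the $(j+1)$-subsets of the first $\lfloor r_jn\rfloor$ vertices. Its CSOs have norms $r_j^j$. This proves the existence statement in Theorem 2.

*Proof of Corollary 1.* Suppose that the domination holds. The example above with all $r_j=1/2$ gives $qd\le pe$. By Theorem 1, a word of length $q$ can be cut into $p$ nonempty words, so $p\le q$.

Conversely, suppose that $1\le q/p\le e/d$. Choose $\theta$ uniformly in $[0,1)$, and cut the $q$-letter word $(d,\dots,d)$ into pieces of lengths
$$l_i=\lfloor\theta+iq/p\rfloor-\lfloor\theta+(i-1)q/p\rfloor,\qquad1\le i\le p .$$
Each $l_i$ is $\lfloor q/p\rfloor$ or $\lceil q/p\rceil$, and has mean $q/p$. Since $d\le e$ and $(l_i-1)d<e$, each piece fits $e$. If $d=1$ and $q/p<2$, every piece has cost $2\le c(e)$. Otherwise piece $i$ has cost $l_id$, whose mean is at most $e$. Theorem 1 applies. ∎

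*Proof of Theorem 2.* The relation $0\preceq A\preceq B$ implies $\|A\|\le\|B\|$. The CSOs are self-adjoint, so (2) gives $r_e\le r_d$. Also $r_1\le1$.

For induced complexons, (2) is an entrywise matrix inequality, and taking traces gives (3). To pass to the limit, note that all CSOs have Hilbert–Schmidt norm at most $1$. For two such operators and $j\ge3$, telescoping gives $|\operatorname{tr}A^j-\operatorname{tr}B^j|\le j\|A-B\|$. This covers $q$, since $q>p\ge2$, and it covers $p\ge3$. For $p=2$, use the lower semicontinuity of the Hilbert–Schmidt norm. ∎

## Appendix C: Proof of Theorem 3

Write $M=M_d$, $M'=M_{d+1}$ and $R=R_{d-1}$. Put $\phi(t)=(t+d-1)R(t)$.

**Lemma 3.** Suppose that $M(u,w)>0$, and let $t=M'(u,w)/M(u,w)$. Then $M(u,w)\ge R(t)$, and
$$M^2(u,w)\ge M(u,w)\phi(t),\tag{6}$$
$$M^2(u,u)\ge M(u,w)^2+M(u,w)\phi(t)\ge(t+d)R(t)^2.\tag{7}$$
Here $M^2$ is the matrix square.

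*Proof.* The first claim is Lemma 1 for $\sigma=\{u,w\}$. Put
$$Q=\sum_{v\ne u,w}\min\{M(u,v),M(v,w)\}^2 .$$
Then $M^2(u,w)\ge Q$ and $M^2(u,u)\ge M(u,w)^2+Q$. So it suffices to show that $Q\ge M(u,w)\phi(t)$. For $d=1$, this says that $u,w$ have at least $M'(u,w)$ common neighbors, which is true.

Let $d\ge2$. For $v\ne u,w$, let $p_v$ and $m_v$ count the ordered tuples that complete $\{u,v,w\}$ to a $d$-simplex and to a $(d+1)$-simplex, respectively. Then
$$\sum_vp_v=M(u,w),\qquad\sum_vm_v=M'(u,w).$$
If $p_v=0$, then $m_v=0$, and we discard $v$. Otherwise put $t_v=m_v/p_v$. Lemma 1 gives $p_v\ge R_{d-2}(t_v)$.

Among the tuples counted by $M(u,v)$, exactly $(d-1)p_v$ contain $w$, and at least $m_v$ do not. Thus $M(u,v)\ge p_v(t_v+d-1)$, and the same bound holds for $M(v,w)$. Consequently
$$Q\ge\sum_vp_v\,R_{d-2}(t_v)(t_v+d-1)^2=\sum_vp_v\phi(t_v)\ge M(u,w)\phi(t).$$
The last step is Jensen's inequality, as $\phi$ is convex on $[0,\infty)$. ∎

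**Part 1).** Put $\mu=(x)_d$ and
$$\Phi(t)=(t+d)R(t)^2+\mu\phi(t).$$
This polynomial is convex and strictly increasing on $[0,\infty)$. Since $R(x-d)=\mu/x$, we have $\Phi(x-d)=\mu^2$.

Fix a vertex $u$, and let $\Gamma(u)=\{w:M(u,w)>0\}$. The entries $M'(u,w)$ vanish outside $\Gamma(u)$. So if $(My)_u=0$, then $(M'y)_u=0$ as well.

Suppose that $s=(My)_u>0$. For $w\in\Gamma(u)$, put
$$\pi_w=M(u,w)y_w/s,\qquad t_w=M'(u,w)/M(u,w).$$
Then $\pi$ is a probability vector, and $\bar t=\sum_w\pi_wt_w$ equals $(M'y)_u/s$. The hypothesis gives $y_u\ge s/\mu$ and $(M^2y)_u\le\mu s$. By (6), (7) and Jensen's inequality,
$$\mu^2\ge\frac\mu s(M^2y)_u\ge M^2(u,u)+\mu\sum_w\pi_w\phi(t_w)\ge\sum_w\pi_w\Phi(t_w)\ge\Phi(\bar t).\tag{8}$$
Therefore $\bar t\le x-d$, as required.

**Part 2).** Let $d<\dim F$ and $x=x_d$. Add together positive Perron vectors of all connected components of $M$, including isolated vertices. This gives $y>0$ with $My\le\mu y$. By part 1), $M'y\le(x)_{d+1}y$. Let $g\ge0$ be an eigenvector of $M'$ for $\rho(M')$. Taking the inner product with $g$ gives $\rho(M')\le(x)_{d+1}$. In particular $x>d$, and it follows that $x_{d+1}\le x_d$.

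**Part 3).** If the stated vertex set exists, its principal submatrix gives $x_e\ge x_d$, and equality follows from part 2). For the converse, part 2) allows us to assume that $e=d+1$. Let $x=x_d=x_{d+1}\ge d+1$, and keep $y$ and $g$ as above.

Equality in the inner product forces $(M'y)_u=(x)_{d+1}y_u$ whenever $g_u>0$. Fix such a vertex $u$. Then $\bar t=x-d$, and equality holds throughout (8). Every $\pi_w$ is positive, so equality holds throughout (7) for each $w\in\Gamma(u)$.

The right side of (7) is strictly increasing in $t$. Hence all the $t_w$ coincide, and so they equal $x-d$. It follows that $M(u,w)=\mu/x$ for $w\in\Gamma(u)$, and that $M^2(u,u)=\mu^2/x$. Thus $|\Gamma(u)|=x$, and $x$ is an integer.

Furthermore, $M'(u,w)=(x-d)\mu/x=(x-1)_d$. This is the number of all ordered $d$-tuples of distinct vertices in $\Gamma(u)\setminus\{w\}$. So every $(d+2)$-subset of $S=\Gamma(u)\cup\{u\}$ that contains $u$ belongs to $F$.

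Each $w\in\Gamma(u)$ has $M'(u,w)>0$, and hence $g_w>0$. The same conclusions therefore hold at $w$. Since $\Gamma(w)$ contains $S\setminus\{w\}$ and has $x$ elements, we get $\Gamma(w)\cup\{w\}=S$. Thus all $(d+2)$-subsets of $S$ belong to $F$. ∎

## Appendix D: Proof of Theorem 4

By Theorem 2, $(1-\varepsilon)r_d\le r_e\le r_{e-1}\le r_d$. It is therefore enough to treat $e=d+1$ with $d\ge2$. All implied constants depend only on $d$.

Give each vertex mass $1/r$. All integrals, norms and operators below refer to this measure. Put $K=M_d/r^{d-1}$ and $K'=M_{d+1}/r^d$. As operators, these kernels satisfy $\|K\|=1$ and $1-O(\varepsilon)\le\|K'\|\le1$. Let $f\ge0$ be a unit eigenfunction of $K'$ for $\|K'\|$. Put
$$g=Kf,\qquad\pi(u,v)=f(u)K(u,v)f(v).$$

For nonnegative functions, write $A\approx B$ if $\int(\sqrt A-\sqrt B)^2=O(\varepsilon)$. This relation can be chained a bounded number of times. By Cauchy–Schwarz, it survives integrating out variables. Since $B\le2A+2(\sqrt A-\sqrt B)^2$, it also gives
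$$\int hB\le2\int hA+O(\varepsilon)\qquad\text{for }0\le h\le1.\tag{9}$$

**Step 1: The kernel is close to 1 on typical pairs.** Let $I$ be the indicator function of the ordered $(d+1)$-simplices. Let $m(u,v,w)$ be its integral over the other $d-1$ variables. Define $p(u,v,w)$ in the same way from the ordered $d$-simplices. Both functions are symmetric, and
$$\int p\,dv=K(u,w),\qquad\int m\,dv=K'(u,w),\qquad K(u,v)\ge m(u,v,w).$$
Put $L=K(u,v)K(v,w)\ge m^2$ and $P=m\,f(u)f(w)$.

Where $m>0$, Lemma 1 gives $p\ge m^{1-1/(d-1)}$, so $(d-1)p\ge m(d-1-\log m)$. Since $\log m\le2(\sqrt m-1)$, we obtain
$$(d-1)p+m^2-dm\ge m(\sqrt m-1)^2 .$$
This also holds where $m=0$. Multiply by $f(u)f(w)$, integrate, and use $\|g\|\le1$. The result is
$$(d-1)\big(1-\langle f,g\rangle\big)+\int(L-m^2)f(u)f(w)+\int(\sqrt m-1)^2P\le d\,(1-\|K'\|).\tag{10}$$
All three terms on the left are nonnegative, so each is $O(\varepsilon)$. Because $d\ge2$, the first gives $\|f-g\|^2=O(\varepsilon)$. The other two give
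$$P\approx m^2f(u)f(w)\approx L\,f(u)f(w).$$
Let $\bar P(u,v)=\int P\,dw$. As $\int g(\sqrt g-\sqrt f)^2\le\|f-g\|^2$, we have
$$\bar P\approx f(u)K(u,v)g(v)\approx\pi.\tag{11}$$

Put $\kappa(u,v)=\min\{1,(K(u,v)-1)^2\}$. Then
$$\kappa\le2\big(K(u,v)-m\big)+18(\sqrt m-1)^2,\qquad\big(K(u,v)-m\big)m\le L-m^2 .$$
Hence (10) gives $\int\kappa\bar P=O(\varepsilon)$.

**Step 2: The eigenfunction is nearly constant on typical simplices.** Put
$$\psi(u,v)=\frac{f(u)-f(v)}{f(u)+f(v)},$$
with $0/0=0$. Symmetrizing in $u$ and $v$ shows that
$$J:=\int\psi^2P=\frac12\int m\,f(w)\big(f(u)+f(v)\big)\psi^2=\int\psi P .$$
Also $\int\psi\pi=0$. With $\eta=\|\sqrt{\bar P}-\sqrt\pi\|=O(\sqrt\varepsilon)$, Cauchy–Schwarz gives
$$J=\int\psi(\bar P-\pi)\le2\eta\sqrt J+\eta^2 .$$
Therefore $J=O(\varepsilon)$, and
$$\int m\,f(w)\big(\sqrt{f(u)}-\sqrt{f(v)}\big)^2\le2J=O(\varepsilon).$$
It follows that the functions $P_{ij}=f(v_i)f(v_j)I(v_0,\dots,v_{d+1})$, for $i\ne j$, are all related by $\approx$. For distinct $i,j,l$, the $(v_i,v_j)$-marginal of $P_{il}$ is $\bar P$. By (11), every two-variable marginal of $P_{01}$ is thus $\approx\pi$.

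**Step 3: Typical neighborhoods.** Let $\chi$ be the indicator function of $\{g>2f\}$. Then
$$\int\chi(v)\pi=\int\chi fg\le2\|f-g\|^2=O(\varepsilon).$$
Put $\delta=\kappa+\psi^2+\chi(u)+\chi(v)$. Steps 1 and 2, together with (9), give $\int\delta\pi=O(\varepsilon)$. Define the symmetric relation
$$G=\{(u,v):f(u)f(v)>0,\ \delta(u,v)\le1/9\}.$$
Then $\int_{G^c}\pi=O(\varepsilon)$. On $G$ we have
$$\tfrac23\le K\le\tfrac43,\qquad\tfrac12\le f(u)/f(v)\le2,\qquad g(v)\le2f(v).$$
Let $S_v=\{u:(u,v)\in G\}$, and let $s(v)$ be its mass. If $S_v$ is nonempty, then $2f(v)\ge g(v)\ge f(v)s(v)/3$. So $s\le6$ everywhere.

Call an ordered $(d+1)$-simplex *good* if all its pairs lie in $G$. Let $\nu(v)$ be the mass of the tuples $z\in V^{d+1}$ for which $(v,z)$ is good. By Step 2 and (9), the integral of $P_{01}$ over the good simplices is at least $1-O(\varepsilon)$. Using symmetry and $2f(u)f(v)\le f(u)^2+f(v)^2$, we deduce
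$$\int_GK'(u,v)f(u)f(v)\ge1-O(\varepsilon),\qquad\int f^2\nu\ge1-O(\varepsilon).\tag{12}$$

Lemma 1 gives the pointwise bound $K'\le K^{d/(d-1)}$. Taylor expansion at $K=1$ then yields
$$1\le dK-(d-1)K'+O(\kappa)\qquad\text{on }G.$$
By (12) and $\langle f,g\rangle\le1$, it follows that $\int_Gf(u)f(v)\le1+O(\varepsilon)$.

On $G$, both $(f(u)-f(v))^2$ and $(f(v)-\sqrt\pi)^2$ are $O(\delta\pi)$. The first bound gives
$$\int f^2s=\int_Gf(u)f(v)+\frac12\int_G\big(f(u)-f(v)\big)^2\le1+O(\varepsilon).$$
The second gives $f(v)^2\mathbf 1_G\approx\pi$. Integrating out $u$, we get $f^2s\approx fg\approx f^2$, that is, $\int f^2(\sqrt s-1)^2=O(\varepsilon)$. For $0\le s\le6$,
$$s^{d+1}\le1+(d+1)(s-1)+O\big((\sqrt s-1)^2\big).$$
Hence $\int f^2s^{d+1}\le1+O(\varepsilon)$. Put $\Delta=s^{d+1}-\nu\ge0$. Together with (12), this proves
$$\int f^2\Delta=O(\varepsilon),\qquad\int f^2(1-s^{d+1})=O(\varepsilon).\tag{13}$$

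**Step 4: One neighborhood is nearly complete.** Let $b(v)$ be the mass of the tuples $(u,z)\in S_v\times S_v^{d+1}$ that are not ordered $(d+1)$-simplices. We split these tuples into two kinds.

First, suppose that $z\in S_u^{d+1}$. For fixed $u$, such tuples $z$ have mass at most $\Delta(u)$. Their contribution to $\int f^2b$ is at most
$$\int_Gf(v)^2\Delta(u)\le24\int f^2\Delta .$$

Second, suppose that $z_i\notin S_u$ for some $i$. Delete a fixed coordinate $z_j$ with $j\ne i$. What remains is a tuple in $S_v^{d+1}$ that does not form a good simplex with $v$. So the tuples of the second kind have mass at most $6(d+1)\Delta(v)$.

By (13), $\int f^2b=O(\varepsilon)$. Finally,
$$s(v)^{d+2}-b(v)\le\langle\mathbf 1_{S_v},K'\mathbf 1_{S_v}\rangle\le s(v).$$
Thus $s^{d+1}-1\le b$ wherever $s\ge1$. At every vertex, therefore,
$$|1-s|\le|1-s^{d+1}|\le1-s^{d+1}+2b .$$
Using (13) again, we get $\int f^2(|1-s|+b)=O(\varepsilon)$. Since $\int f^2=1$, some vertex $v$ has $|1-s(v)|+b(v)=O(\varepsilon)$. The set $S=S_v$ has the required properties. ∎

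## References

[1] L. Ruiz, L. F. O. Chamon, and A. Ribeiro, "Graphon signal processing," *IEEE Trans. Signal Process.*, vol. 69, 2021.

[2] T. M. Roddenberry and S. Segarra, "Limits of dense simplicial complexes," arXiv:2207.07980, 2022.

[3] P. Zhang, X. Jian, F. Ji, W. P. Tay, and B. Wen, "Spectral convergence of complexon shift operators," arXiv:2309.07169, 2023.

[4] A. R. Benson, D. F. Gleich, and J. Leskovec, "Higher-order organization of complex networks," *Science*, vol. 353, 2016.

[5] L. Lovász, *Combinatorial Problems and Exercises*. North-Holland, 1979, Problem 13.31.

[6] P. Keevash, "Shadows and intersections: Stability and new proofs," *Adv. Math.*, vol. 218, 2008.

[7] T.-W. Chao and H.-H. H. Yu, "Kruskal–Katona-type problems via the entropy method," *J. Combin. Theory Ser. B*, vol. 169, 2024.

[8] S. Bai and L. Lu, "A bound on the spectral radius of hypergraphs with $e$ edges," *Linear Algebra Appl.*, vol. 549, pp. 203–218, 2018.

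[9] C. Bu, J. Liu, X. Yuan, and H. Zeng, "Localized bounds on spectral radius of hypergraphs via their shadows," arXiv:2603.25365, 2026.

[10] P. Bartmann and M. Keller, "Eigenvalue growth of the discrete Hodge Laplacian across dimensions," arXiv:2608.11170, 2026.

[11] S. Kopparty and B. Rossman, "The homomorphism domination exponent," *European J. Combin.*, vol. 32, 2011.

[12] M. Abo Khamis, P. G. Kolaitis, H. Q. Ngo, and D. Suciu, "Bag query containment and information theory," arXiv:1906.09727, 2019.

[13] L. Lovász, *Large Networks and Graph Limits*. American Mathematical Society, 2012.
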